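# A Tight k-Scenario Bound for Minmax Regret Path, Tree, Assignment and Cut Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

Every probability distribution over the scenarios of a minmax regret problem with interval costs yields a lower bound on the optimal regret. Chassein and Goerigk use two scenarios that average to the midpoint, and obtain at least half of the best bound of this kind. We determine how much can be gained from more scenarios.

For the shortest path, spanning tree, assignment and minimum $s$–$t$ cut problems with nonnegative costs, we show that $k$ equally likely scenarios always give a fraction $1-1/k$ of the best distribution bound, whatever the size of the instance. Such scenarios can be found in polynomial time. The fraction is best possible for each of the four problems and every $k$, even with arbitrary probabilities. For these problems, additional scenarios give no improvement at all if the mean is kept at the midpoint.

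We also consider the problem of finding the best $k$ scenarios of a given instance, for fixed $k\ge 2$. For shortest paths and assignments, it is NP-hard to approximate within any constant ratio above $1-1/(k+1)$. For directed minimum cuts, assuming the Small Set Expansion Hypothesis, the same holds above $1-1/k$, which matches our algorithm.

## 1 Introduction

In minmax regret optimization, a solution is judged by its largest loss against the optimum over a set of cost scenarios. With interval costs, the minmax regret versions of most classical network problems are strongly NP-hard; see [1] for a survey. An optimal solution for the midpoint scenario is a 2-approximation [10]. To certify a better ratio on a given instance, or to run branch and bound, one needs good lower bounds.

Chassein and Goerigk [4] obtain lower bounds by replacing the worst case with an expected value. To make the choice of the distribution tractable, they impose two restrictions: its mean is the midpoint scenario, and it consists of two equally likely extreme scenarios. They compute the best such pair for the shortest path, spanning tree, assignment and minimum $s$–$t$ cut problems, and prove that its bound is at least half of the optimal regret.

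Without restrictions, the best distribution bound is the value of a zero-sum game. Mastin, Jaillet and Chin [16] show that this value can be computed in polynomial time whenever the classic problem is polynomially solvable. Gilbert and Spanjaard [7] compute it with a double oracle algorithm and observe that it can exceed the bound of [4]. With $n$ uncertain costs, $n+1$ scenarios attain it by Carathéodory's theorem. Sampling results for general games [2, 13] give additive errors, with a support that also grows with the instance. To our knowledge, the best previous guarantee for a constant number of scenarios is the fraction $1/2$ from [4].

In this paper we determine what the two restrictions cost for the four problems of [4] with nonnegative costs.

- If the mean is kept at the midpoint, two scenarios are already optimal (Theorem 5.1).
- If the mean may move, $k$ equally likely scenarios give a fraction $1-1/k$ of the best distribution bound. They can be found in polynomial time, and the fraction is tight (Theorem 4.1). Thus ten scenarios certify 90% of the game value in a network of any size.
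- For fixed $k\ge2$, efficient algorithms cannot do much better, even when they are compared only with the best $k$ scenarios of the instance. Constant ratios above $1-1/(k+1)$ are NP-hard for paths and assignments (Theorem 5.4). Under the Small Set Expansion Hypothesis, constant ratios above $1-1/k$ are NP-hard for directed cuts (Theorem 5.6).

A related hardness result is due to Goerigk and Kurtz [8]. They select $k$ scenarios from an explicit list for a minmax problem, and show NP-hardness when $k$ is part of the input. Our results concern intervals and apply already to $k=2$.

Section 2 fixes the notation. Section 3 derives the bound from a rounding property of the feasible set. Section 4 verifies this property for the four problems and treats the computation. Section 5 contains the limits on further improvement, and Section 6 lists open questions.

## 2 Distribution Bounds and Notation

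Let $\emptyset\ne\mathcal X\subseteq\{0,1\}^n$ be the feasible set and $\mathcal U=\prod_i[\underline c_i,\overline c_i]$ the set of scenarios. We identify solutions with sets of elements, and write $d=\overline c-\underline c$ and $a^+=\max\{a,0\}$. A cost is *certain* if $d_i=0$. As in [4], let $val(x,c)=\sum_i c_ix_i$, $val^*_c=\min_{x\in\mathcal X}val(x,c)$ and

$$OPT=\min_{x\in\mathcal X}\max_{c\in\mathcal U}\big(val(x,c)-val^*_c\big).$$

A random scenario $C$ with distribution $P$ gives the lower bound

$$LB(P):=\min_{x\in\mathcal X}E_P\big(val(x,C)-val^*_C\big)=val^*_{E_P(C)}-E_P(val^*_C)\le OPT. \tag{1}$$

We denote by $LB_\infty$ the supremum of $LB(P)$ over all distributions, and by $LB_k$ the supremum over distributions with at most $k$ outcomes. A distribution is *centered* if its mean is $(\underline c+\overline c)/2$. The bound $LB_{CG}$ of [4] is the maximum over centered distributions on two equally likely extreme scenarios. By [4, Theorem 3.5],

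$$\tfrac12\, OPT\le LB_{CG}\le LB_2\le LB_3\le\dots\le LB_\infty\le OPT.$$

**Observation 2.1.** By (1), all these lower bounds depend on $\mathcal X$ only through the function $c\mapsto val^*_c$. In particular, if $\underline c\ge0$, we may add supersets of feasible solutions to $\mathcal X$ without changing them.

For $y\in\mathcal X$, let $c(y)$ be the scenario with lower costs on $y$ and upper costs elsewhere. For $x,y\in[0,1]^n$, define

$$R(x,y):=\sum_{i=1}^n\big(\overline c_ix_i-\underline c_iy_i-d_ix_iy_i\big).$$

This function is affine in each argument. The following facts are standard; see [7, 16].

**Lemma 2.2.**

(a) For $x,y\in\mathcal X$ and $c\in\mathcal U$, we have $val(x,c)-val(y,c)\le R(x,y)$, with equality for $c=c(y)$.

(b) For every $\xi\in\operatorname{conv}\mathcal X$, we have $LB_\infty\le\max_{y\in\mathcal X}R(\xi,y)$.

(c) Let $y^1,\dots,y^k\in\mathcal X$, not necessarily distinct, have sum $b$. The uniform distribution $P$ on $c(y^1),\dots,c(y^k)$ satisfies $LB(P)\ge\min_{x\in\mathcal X}R(x,b/k)$.

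*Proof.* Part (a) holds for each coordinate separately. For (b), write $\xi$ as a convex combination of solutions. By (a), their average regret in any scenario is at most $\max_yR(\xi,y)$. Under any distribution, one of them therefore has at most this expected regret. For (c), use $val^*_{c(y^j)}\le val(y^j,c(y^j))$ and the equality in (a). ∎

## 3 A Lower Bound from k Scenarios

Problem (S) of [4] chooses two solutions, with a surcharge for each element that is used twice. For convex functions $f_i:\mathbb R\to\mathbb R$, we consider its extension

$$\min_{y^1,\dots,y^k\in\mathcal X}\ \sum_{i=1}^nf_i(y^1_i+\dots+y^k_i). \tag{$S_k$}$$

We write $\bar f$ for the piecewise linear function on $[0,k]$ that interpolates $f$ at the integers.

**Definition 3.1.** The set $\mathcal X$ is *$k$-exact* if, for all convex $f_1,\dots,f_n$ and all $y\in\operatorname{conv}\mathcal X$, the optimal value of $(S_k)$ is at most $\sum_i\bar f_i(ky_i)$.

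It is natural to round an optimal strategy of the game to multiples of $1/k$. The direct estimate of the resulting error is $\sum_id_i/k$, which can be arbitrarily large compared with $LB_\infty$. We therefore round the solution of a modified game,

$$\min_{\xi\in\operatorname{conv}\mathcal X}\ \max_{y\in\operatorname{conv}\mathcal X}\ R(\xi,y)-\frac1kR(\xi,\xi). \tag{$Q_k$}$$

As $R(\xi,\xi)=\sum_id_i\xi_i(1-\xi_i)$, the objective is convex in $\xi$ and affine in $y$, so a saddle point exists. The added curvature pays for the rounding in each coordinate, through the following inequality.

**Lemma 3.2.** Let $t\in[0,k]$, $\alpha\in[0,1]$ and $g(b)=(b-t-1+2\alpha)^+$. Then $\bar g(t)\le\alpha^2$.

*Proof.* Write $t=m+\varphi$ with $m\in\{0,\dots,k-1\}$ and $\varphi\in[0,1]$. Then

$$\bar g(t)=(1-\varphi)(2\alpha-1-\varphi)^++\varphi(2\alpha-\varphi)^+.$$

If $2\alpha-1-\varphi>0$, this equals $2\alpha-1\le\alpha^2$. Otherwise it equals $\varphi(2\alpha-\varphi)^+\le\alpha^2$. ∎

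We can now prove the main result.

**Theorem 3.3.** Let $\mathcal X$ be $k$-exact and let $(\xi,y)$ be a saddle point of $(Q_k)$. Set

$$\tau_i=ky_i+1-2\xi_i,\qquad f_i(b)=\underline c_i\,b+d_i(b-\tau_i)^+.$$

Let $y^1,\dots,y^k$ be a solution of $(S_k)$ with value at most $\sum_i\bar f_i(ky_i)$, for example an optimal one. Then the uniform distribution $P$ on $c(y^1),\dots,c(y^k)$ satisfies

$$LB(P)\ \ge\ R(\xi,y)-\frac1kR(\xi,\xi)\ \ge\ \Big(1-\frac1k\Big)LB_\infty.$$

*Proof.* At the saddle point, the partial derivative of the objective of $(Q_k)$ with respect to $\xi_i$ is

$$\tilde c_i:=\overline c_i-d_iy_i-\frac{d_i}{k}(1-2\xi_i)=\overline c_i-\frac{d_i\tau_i}{k}.$$

Since $\xi$ minimizes the objective for fixed $y$, we have

$$val(x,\tilde c)\ge val(\xi,\tilde c)\quad\text{for all }x\in\mathcal X. \tag{2}$$

Let $b=y^1+\dots+y^k$. The choice of these solutions and Lemma 3.2, applied with $t=ky_i$ and $\alpha=\xi_i$, give

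$$\sum_if_i(b_i)\le\sum_i\bar f_i(ky_i)\le\sum_i\big(k\underline c_iy_i+d_i\xi_i^2\big). \tag{3}$$

For every $x\in\mathcal X$ we obtain

$$\begin{aligned}
R(x,b/k)&=val(x,\tilde c)-\frac1k\sum_i\big(\underline c_ib_i+d_ix_i(b_i-\tau_i)\big)\\
&\ge val(\xi,\tilde c)-\frac1k\sum_if_i(b_i)\\
&\ge\sum_i\Big(\overline c_i\xi_i-d_i\xi_iy_i-\frac{d_i}{k}\xi_i(1-2\xi_i)-\underline c_iy_i-\frac{d_i}k\xi_i^2\Big)\\
&=R(\xi,y)-\frac1kR(\xi,\xi).
\end{aligned}$$

The first inequality uses (2) and $x_i\in\{0,1\}$, and the second uses (3). Lemma 2.2(c) now gives the first claim.

For the second claim, note that $y$ maximizes $R(\xi,\cdot)$ over $\operatorname{conv}\mathcal X$. This set contains $\xi$, so $R(\xi,\xi)\le R(\xi,y)$. Moreover, $R(\xi,y)\ge LB_\infty$ by Lemma 2.2(b). ∎

The theorem extends to branch and bound. At a node, the minimum over $x$ in (1) is restricted to a nonempty set $\mathcal X'\subseteq\mathcal X$, while $val^*_c$ still refers to $\mathcal X$. If $\xi$ is restricted to $\operatorname{conv}\mathcal X'$ in $(Q_k)$, the proof is unchanged. Hence $k$ scenarios give a fraction $1-1/k$ of the best distribution bound at every node, with no assumption on $\mathcal X'$.

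The next two examples show that the constant cannot be improved, and that the assumption on $\mathcal X$ cannot be dropped.

**Example 3.4.** Choose one of $n$ elements, each with cost interval $[0,1]$. The uniform distribution on the $n$ scenarios $c(y)$ gives $LB_\infty\ge1-1/n$. Any distribution with at most $k$ outcomes has an outcome of probability at least $1/k$. An optimal solution for this outcome has regret $0$ there and at most $1$ elsewhere. Thus $LB_k\le1-1/k$.

This instance is a shortest path or spanning tree problem on parallel edges, and a cut problem on a path. It is also an assignment problem in which only the edges at one node have nonzero costs.

**Example 3.5.** Fix $k\ge2$ and let $m>k$. Take an element $e$ of certain cost $1$, and an element $e_S$ with interval $[0,1]$ for every $k$-subset $S$ of $\{1,\dots,m\}$. The solutions are the sets $x^S=\{e,e_S\}$ and $y^j=\{e_S:j\in S\}$.

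The bound of the uniform distribution on $c(y^1),\dots,c(y^m)$ tends to $2$ as $m\to\infty$. Now take any $k$ scenarios and one optimal solution for each. Choose $S$ to contain every $j$ for which $y^j$ is among these solutions. Then $R(x^S,y)\le1$ for each of them, so $LB_k\le1$.

## 4 Solving the Problems $(S_k)$ and $(Q_k)$

From now on, all costs are nonnegative and rational. We solve $(S_k)$ by first finding the sum of the $k$ solutions and then decomposing it. This technique is known; see, e.g., [5].

### 4.1 The Shortest Path, Assignment and Minimum s–t Cut Problems

Let $K=\{z\in[0,1]^m:Az\le\beta\}$, where $A$ is totally unimodular and $\beta$ is integral. Suppose that $\mathcal X$ is the projection of the integer points of $K$ onto the first $n$ coordinates. Lift a given $y\in\operatorname{conv}\mathcal X$ to $z\in K$. The polytope

$$kK\cap\{w:\lfloor kz\rfloor\le w\le\lceil kz\rceil\} \tag{4}$$

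is integral and contains $kz$, and $\sum_{i\le n}\bar f_i(w_i)$ is affine on it. One linear program therefore yields an integer point $w$ of (4) with $\sum_{i\le n}f_i(w_i)\le\sum_i\bar f_i(ky_i)$.

By [3], $w$ is a sum of $k$ integer points of $K$. To find them, take a vertex of the integral polytope $\{z'\in K:w-z'\in(k-1)K\}$, which contains $w/k$, subtract it from $w$, and repeat with $k-1$. Hence $\mathcal X$ is $k$-exact for every $k$.

The assignment problem has this form. For directed shortest paths, Observation 2.1 allows us to use all binary $s$–$t$ flows of value one. For directed cuts, it allows us to use all arc sets that contain a cut. These are described by the totally unimodular system $p_s=1$, $p_t=0$, $p_v-p_w\le x_{vw}$ for all arcs $(v,w)$.

An undirected edge $\{v,w\}$ is replaced by a new arc $(a,b)$ with the same interval, together with arcs $(v,a),(w,a),(b,v),(b,w)$. These four arcs have cost zero for paths and a prohibitive certain cost for cuts. This preserves $val^*_c$.

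### 4.2 The Minimum Spanning Tree Problem

Let $K$ be the spanning tree polytope and $z=y$. Then $kK$ is the base polytope of an integer polymatroid, so (4) is again integral. By the matroid union theorem, each of its integer points is a sum of $k$ spanning trees. The linear optimization and the decomposition take time polynomial in $k$ and the input size [19, Chapters 42 and 44]. The argument of Section 4.1 therefore applies.

### 4.3 Computing the Saddle Point

In all four cases, $\operatorname{conv}\mathcal X$ is a projection of a polytope with a description of polynomial size; for spanning trees, see [15]. Dualizing the inner maximization turns $(Q_k)$ into a convex quadratic program. An exact optimal solution $\xi$ can be found in polynomial time [12].

A point $y\in\operatorname{conv}\mathcal X$ completes $\xi$ to a saddle point if and only if it maximizes $R(\xi,\cdot)$ and satisfies (2). Such a point exists. The first condition is a linear equation in $y$. As $\tilde c$ is affine in $y$, the second becomes a linear system after dualizing $\min_xval(x,\tilde c)$. So $y$ is found by linear programming.

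Together with Theorem 3.3 and Example 3.4, this proves the following.

**Theorem 4.1.** Consider the shortest path, minimum spanning tree, assignment or minimum $s$–$t$ cut problem with nonnegative interval costs. For every $k\ge2$, one can compute $k$ equally likely extreme scenarios whose bound is at least $(1-1/k)LB_\infty$, in time polynomial in $k$ and the input size. For each of these problems, the infimum of $LB_k/LB_\infty$ over the instances with $LB_\infty>0$ is exactly $1-1/k$.

## 5 Limits on Further Improvement

### 5.1 Centered Distributions

Theorem 3.3 lets the mean of the distribution move. We first show that this is necessary. The proof begins with an estimate from the marginals, of the kind introduced by Meilijson and Nádas [17].

**Theorem 5.1.** If $\mathcal X$ is 2-exact, then $LB(P)\le LB_{CG}$ for every centered distribution $P$. In particular, this holds for the problems of Theorem 4.1.

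*Proof.* Let $Y$ be an optimal solution for $C$, with ties broken by a fixed order, and let $y=E_P(Y)$. The number $E_P((C_i-\underline c_i)Y_i)$ is nonnegative. It is also at least

$$E_P(C_i-\underline c_i)-d_iE_P(1-Y_i)=d_i\big(y_i-\tfrac12\big).$$

With $f_i(b)=\underline c_ib+d_i(b-1)^+$, it follows that $2E_P(val^*_C)\ge\sum_i\bar f_i(2y_i)$. By 2-exactness, there are $y^1,y^2\in\mathcal X$ with $\sum_if_i(y^1_i+y^2_i)\le2E_P(val^*_C)$.

Let $c^1=c(y^1)$ and $c^2=\underline c+\overline c-c^1$. Then

$$val^*_{c^1}+val^*_{c^2}\le val(y^1,c^1)+val(y^2,c^2)=\sum_if_i(y^1_i+y^2_i)\le2E_P(val^*_C).$$

The uniform distribution on $c^1,c^2$ has the same mean as $P$. By (1), its bound is at least $LB(P)$. ∎

### 5.2 The Best k Scenarios for Shortest Paths and Assignments

On a given instance, $LB_k$ may be much larger than $(1-1/k)LB_\infty$. We say that an algorithm *approximates $LB_k$ with ratio $\rho$* if it returns a number in $[\rho LB_k,LB_k]$. This covers algorithms that return $k$ scenarios with probabilities, since (1) is easy to evaluate. Theorem 4.1 achieves $\rho=1-1/k$.

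We reduce from Feige's proof system with $r$ provers. An instance has disjoint sets $Q_1,\dots,Q_r$ of *questions*, a nonempty set of *answers* for each question, and a set of *tests*. A test $\omega$ names one question $q_j(\omega)\in Q_j$ for each $j$. It also specifies maps $\pi_{\omega,j}$ from the answers of $q_j(\omega)$ to a common set. A *labeling* chooses one answer for each question, and so produces $r$ images in each test.

**Theorem 5.2** (Feige [6, Lemma 2.3.1]). For all fixed $r\ge2$ and $\eta\in(0,1)$, it is NP-hard to distinguish the following cases, even with answer sets of constant size.

- *Yes:* For some labeling, the $r$ images coincide in every test.
- *No:* For every labeling, the $r$ images are pairwise distinct in at least a fraction $1-\eta$ of the tests.

Let the *weight* $w(q)$ be the fraction of tests that name $q$. The weights sum to $r$. By taking $\lceil1/\eta\rceil$ disjoint copies of the instance, we may assume that $w(q)\le\eta$ for all $q$.

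A *conflict* is a tuple $h=(\omega,a_1,\dots,a_r)$, where $a_j$ is an answer to $q_j(\omega)$ and the images $\pi_{\omega,j}(a_j)$ are pairwise distinct. There are polynomially many conflicts. In [9], tuples of incompatible labels define explicit scenarios. Here they will define paths of an acyclic digraph, which we build as follows.

1. Each question has a *block*. The blocks are joined in series from $s$ to $t$, first those of $Q_1$, then those of $Q_2$, and so on.
2. The block of $q$ consists of parallel *chains*, one for each answer $a$. This chain contains a *light* arc $e_{h,j}$ with interval $[0,k]$ for every conflict $h$ with $(q_j(\omega),a_j)=(q,a)$.
3. Each chain starts and ends with a *link*, and alternates between links and light arcs. A link consists of two parallel arcs with interval $[0,2r(k+1)]$.
4. For each conflict $h$, we add $r+1$ *shortcut* arcs that complete $e_{h,1},\dots,e_{h,r}$ to an $s$–$t$ path. We call it a *conflict path*.

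A shortcut *spans* all blocks from that of its tail to that of its head, both included. Here $s$ belongs to the first block and $t$ to the last. The cost of a shortcut is certain and equals the total weight of the blocks it spans.

The shortcuts of a conflict path cost $r+\sum_jw(q_j(\omega))\in[r,r(1+\eta)]$ in total. Every $s$–$t$ path that uses no link is a conflict path.

**Lemma 5.3.** In the Yes case, $LB_2\ge r(k+1)-k$. In the No case, $LB_k\le r(k+2\eta)$.

*Proof.* In the Yes case, take the promised labeling. We define two equally likely scenarios. In both, the light arcs on the chains of the labeling cost $0$, and all other light arcs cost $k$. In scenario $j\in\{1,2\}$, the $j$-th arc of every link costs $0$, and the other arc has its upper cost. Both scenarios have optimal value $0$.

In the mean scenario, a path that uses a link costs at least $r(k+1)$. A conflict agrees with the labeling in at most one answer, so a conflict path costs at least $r+k(r-1)$. The first claim follows from (1).

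Now consider the No case. For $s$–$t$ paths $x$ and $y$, let $\sigma(y)$ be the total cost of the shortcuts in $y$, and let $o(x,y)$ be the number of common light arcs. If $x$ is a conflict path, then

$$R(x,y)\le r(k+1+\eta)-\sigma(y)-k\,o(x,y). \tag{5}$$

We claim that for every $s$–$t$ path $y$ there is a conflict path $x$ with

$$o(x,y)\ge r(1-\eta)-\sigma(y). \tag{6}$$

Call a question *intact* if no shortcut of $y$ spans its block. The intact questions have total weight at least $r-\sigma(y)$, and $y$ traverses a whole chain in each of their blocks. Label them by these chains, and label the other questions arbitrarily.

A uniformly random test names at least $r-\sigma(y)$ intact questions in expectation. The tests whose images are not pairwise distinct contribute at most $\eta r$ to this expectation. Hence some test with pairwise distinct images names at least $r(1-\eta)-\sigma(y)$ intact questions. This test and its labels form a conflict, whose path satisfies (6).

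Let $P$ have $k$ outcomes with probabilities $p_1,\dots,p_k\ge0$ and shortest paths $y^1,\dots,y^k$. Choose $x^j$ for $y^j$ according to (6). By Lemma 2.2(a), (5) and (6),

$$\begin{aligned}
LB(P)&\le\frac1k\sum_{j=1}^k\sum_{i=1}^kp_iR(x^j,y^i)\\
&\le r(k+1+\eta)-\sum_{i=1}^kp_i\big(\sigma(y^i)+o(x^i,y^i)\big)\ \le\ r(k+2\eta).
\end{aligned}$$

In the second inequality we dropped the overlaps $o(x^j,y^i)$ with $i\ne j$. ∎

We have $LB_k\ge LB_2$, and the quotient $r(k+2\eta)/(r(k+1)-k)$ tends to $k/(k+1)$ as $r\to\infty$ and $\eta\to0$. An algorithm with a larger constant ratio would therefore distinguish the two cases.

The standard reduction transfers this to assignments. First subdivide parallel arcs, giving cost zero to the added arcs. Take a left node $v^+$ for each $v\ne t$ and a right node $v^-$ for each $v\ne s$. An arc $(v,w)$ becomes the edge $v^+w^-$ with the same interval. The edges $v^+v^-$ cost zero, and all other edges have a prohibitive certain cost. As the digraph is acyclic, the perfect matchings without prohibitive edges correspond to its $s$–$t$ paths. Thus $val^*_c$ is preserved, and we conclude:

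**Theorem 5.4.** For every fixed $k\ge2$ and $\varepsilon>0$, it is NP-hard to approximate $LB_k$ with ratio $1-\frac1{k+1}+\varepsilon$. This holds for the shortest path problem in acyclic digraphs and for the assignment problem, both with nonnegative costs.

### 5.3 The Best k Scenarios for Minimum s–t Cuts

For cuts we reach the threshold $1-1/k$ under the Small Set Expansion Hypothesis (SSEH) of [18]. We use the hypothesis only through the following result of Manurangsi [14, Lemma 9]. Let $H$ be a bipartite graph with sides $A$ and $B$ of size $m$. Assuming SSEH, for every $\delta>0$ it is NP-hard to distinguish these cases.

- *Yes:* $H$ contains a complete bipartite subgraph with at least $(1/2-\delta)m$ nodes on each side.
- *No:* $H$ contains no such subgraph with at least $\delta m$ nodes on each side.

Fix $\delta\le1/6$ and a depth $\ell$, and set $M=2m^\ell$. We amplify the gap by substituting a graph into its own arcs, an idea used for explicit scenarios in [11].

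The digraph $G_0$ is a single *light* arc from $s$ to $t$ with interval $[0,1]$. To build $G_{j+1}$, start from the nodes $\{s,t\}\cup A\cup B$. Insert a copy of $G_j$ from $s$ to each $a\in A$, and a copy from each $b\in B$ to $t$. Then connect each $a\in A$ to each $b\in B$ as follows.

- If $ab$ is an edge of $H$, use a *link*, which now consists of two arcs in series with interval $[0,M]$.
- Otherwise, use a *rigid* arc of certain cost $M$.

For fixed $\ell$, the graph $G_\ell$ has polynomial size. By Observation 2.1, we may treat every arc set that meets all $s$–$t$ paths as a cut.

The *standard cut* of $G_0$ is its arc. A standard cut of $G_{j+1}$ is obtained by choosing a side, $A$ or $B$, and any standard cut in each of the $m$ copies on that side. A standard cut of $G_j$ thus consists of $m^j$ light arcs.

**Lemma 5.5.** The following statements hold in $G_j$.

(a) Every cut that consists of light arcs contains a standard cut.

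(b) In the Yes case, some set $Y$ of light arcs meets every $s$–$t$ path without links, and shares at most $(2m/3)^j$ arcs with each standard cut.

(c) In the No case, every cut without rigid arcs shares at least $((1-\delta)m)^j$ arcs with some standard cut.

*Proof.* We use induction, the case $j=0$ being clear. Given a cut $y$ of $G_{j+1}$, call a node of $A\cup B$ *open* if $y$ misses some path through its copy of $G_j$. In the copy of any other node, $y$ induces a cut. If $a\in A$ and $b\in B$ are both open, then $y$ contains an arc of the connection from $a$ to $b$.

In (a), the cut contains no such arc, so one side has no open node. Apply the induction hypothesis to the copies on that side.

In (c), any two open nodes $a$ and $b$ are connected by a link. The open nodes therefore form a complete bipartite subgraph of $H$, and one side has fewer than $\delta m$ of them. On that side, choose standard cuts by the induction hypothesis for the nodes that are not open, and arbitrarily for the rest.

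In (b), fix a complete bipartite subgraph with at least $m/3$ nodes on each side. Let $Y$ be the union of the sets given by the induction hypothesis in the copies of all nodes outside this subgraph. A path without links uses a rigid arc $(a,b)$. Then $a$ or $b$ lies outside the subgraph, and the path meets $Y$ in the corresponding copy. On either side, at most $2m/3$ copies contribute to $Y$, which gives the bound. ∎

**Theorem 5.6.** Assume SSEH. For every fixed $k\ge2$ and $\varepsilon>0$, it is NP-hard to approximate $LB_k$ with ratio $1-\frac1k+\varepsilon$ for the directed minimum $s$–$t$ cut problem with nonnegative costs.

*Proof.* Consider $G_\ell$. In the Yes case, we define two equally likely scenarios. In both, the arcs of $Y$ cost $0$ and the other light arcs cost $1$. In scenario $j\in\{1,2\}$, the $j$-th arc of every link costs $0$ and the other costs $M$. By Lemma 5.5(b), both scenarios have optimal value $0$. In the mean scenario, every arc that is not light costs at least $m^\ell$. Parts (a) and (b) of the lemma thus give

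$$LB_k\ge LB_2\ge m^\ell\big(1-(2/3)^\ell\big).$$

In the No case, take any distribution with at most $k$ outcomes. Let $y$ be an optimal cut in an outcome of probability at least $1/k$. Standard cuts cost at most $m^\ell<M$, so $y$ contains no rigid arc. Let $x$ be the standard cut given by Lemma 5.5(c). Its regret is at most $R(x,y)\le m^\ell-((1-\delta)m)^\ell$ in this outcome, and at most $m^\ell$ in all others. Hence

$$LB_k\le m^\ell\Big(1-\frac{(1-\delta)^\ell}{k}\Big).$$

Choose first $\ell$ large and then $\delta$ small. The quotient of the No bound and the Yes bound is then less than $1-1/k+\varepsilon$. ∎

Recall that $LB_{CG}\ge LB_2/2$. Under SSEH and $\mathrm P\ne\mathrm{NP}$, the centered pair of [4] therefore has the best constant ratio that any polynomial method for choosing two scenarios can guarantee for directed cuts.

## 6 Conclusions and Further Research

For paths, trees, assignments and cuts with nonnegative costs, the two-scenario bound of Chassein and Goerigk is optimal among all centered distributions. Once the mean may move, the exact worst-case value of $k$ scenarios is a fraction $1-1/k$ of the best distribution bound. This fraction is attained by solving a convex quadratic program and a $k$-fold version of their problem (S). Under SSEH and $\mathrm P\ne\mathrm{NP}$, it is also the approximation threshold for the best $k$ scenarios in directed cut problems.

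These guarantees are relative to $LB_\infty$. They do not improve the worst-case ratio 2 for the minmax regret problem itself, and no distribution bound alone can certify such an improvement: Example 3.4 with $n=2$ has $OPT=2LB_\infty$.

Several questions remain open. For paths and assignments, the approximation threshold for $LB_k$ lies between $1-1/k$ and $1-1/(k+1)$, unless $\mathrm P=\mathrm{NP}$. For spanning trees, we have no hardness result. We also do not know whether the guarantee $1-1/k$ can be reached in strongly polynomial time for $k\ge3$, and we have not tested the bound computationally.
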